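# Trace Norm Regularization: Duality, Rank Reduction, and Projection from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong, Tseng, Ji, and Ye showed that trace norm regularized least squares is equivalent to a quadratic program over an operator-norm ball, whose dimension is governed by the rank of the data matrix and onto which one can project by a singular value decomposition. Their proof has three separate parts, based on eigenvalue monotonicity, a minimax theorem, and entrywise relaxations. We obtain the whole result by completing one square. The argument applies directly to data matrices of any rank, and the rank reduction and the projection formula follow from it. Apart from elementary linear algebra, it uses only the existence of a minimum on a compact set.

**Key words.** Trace norm regularization, least squares, duality, singular value decomposition, elementary proof.

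## 1 Introduction

A standard convex model for fitting a low-rank matrix $W\in\mathbb R^{n\times m}$ to data $A\in\mathbb R^{q\times n}$, $B\in\mathbb R^{q\times m}$ is

$$\upsilon:=\min_W\ p(W),\qquad p(W):=\frac12\|AW-B\|_F^2+\mu\|W\|_*, \tag{1}$$

where $\mu>0$ and $\|W\|_*$ is the sum of the singular values of $W$. Let $r:=\operatorname{rank}(A)$. The main result of Pong, Tseng, Ji, and Ye [10] is the *reduced dual formulation* of (1). It consists of three assertions.

- **Reduction** [10, Proposition 1]. Problem (1) is equivalent to a problem of the same form on $\mathbb R^{r\times m}$ whose data matrix has full column rank.
- **Duality** [10, (8)–(10)]. When $r=n$, the minimum of an explicit convex quadratic over the operator-norm ball of radius $\mu$ equals $-\upsilon$. The solutions of the two problems determine each other by affine formulas.
- **Projection** [10, Proposition 2]. One singular value decomposition (SVD) suffices to project onto this ball or to minimize a linear function over it.

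These assertions have usually been treated with different tools. In [10], duality comes from a minimax theorem [11, Corollary 37.3.2]. Bach [2, Section 6] had derived a dual of this kind for a positive definite quadratic loss, appealing to strict feasibility. Duality also follows from Moreau's decomposition [9], in the manner of Chambolle [5], or from the Fenchel–Rockafellar theorem, as in the recent treatment [1]. Liu et al. [8, Theorems 4.1 and 4.3] obtain a row-space reduction for a related model by solving an equality-constrained trace norm problem. Their result also implies that (1) has only one solution. The projection formula is equivalent to the singular value thresholding theorem, which Cai, Candès, and Shen [4, Theorem 2.1] prove using the subdifferential of the trace norm.

The argument closest to ours is Bach's analysis of the conditional gradient method for strongly convex problems [3]. We use two known ideas that appear there. First, the duality gap splits into two nonnegative terms; see also [1, Theorem 1]. Second, a Frank–Wolfe step [6] improves the dual objective at a rate equal to that gap; see also [7, Appendix D]. We also borrow the device of writing a dual with a pseudoinverse and a row-space constraint, which Tibshirani and Taylor [12] use for the generalized lasso.

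In this paper, we use these ideas to replace the three arguments by one. The observation that permits this is that, for the trace norm, the Frank–Wolfe step never leaves the row space of $A$. Duality can therefore be proved before any reduction; see Section 2. The reduction and the projection formula are then read off in Section 3, which completes the proof of the main result. Section 4 gives a short derivation of the remaining proposition of [10], and Section 5 compares our proof with the earlier ones.

Throughout, $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, $\|\cdot\|_F$ is the associated norm, and $\preceq$ is the semidefinite order. By an SVD of $X$ we mean an expansion $X=\sum_i\sigma_iu_iv_i^{\mathsf T}$ with $\sigma_i\ge0$ and orthonormal families $\{u_i\}$, $\{v_i\}$. Thus $\|X\|_*=\sum_i\sigma_i$, and $X^{\mathsf T}X\preceq\mu^2I$ exactly when every $\sigma_i\le\mu$. The SVD is *compact* if every $\sigma_i>0$, the sum being empty for $X=0$. In that case the $u_i$ span the column space of $X$.

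## 2 A dual problem for $A$ of any rank

Let $\mathcal L$ be the space of $n\times m$ matrices whose columns lie in $\operatorname{range}(A^{\mathsf T})$, and set

$$M:=A^{\mathsf T}A,\qquad C:=M^{+},\qquad E:=CA^{\mathsf T}B.$$

Here the pseudoinverse $M^+$ is the symmetric matrix obtained by inverting the nonzero eigenvalues of $M$. Since $\operatorname{range}(M)=\operatorname{range}(A^{\mathsf T})$, left multiplication by $C$ maps into $\mathcal L$, and $CMX=MCX=X$ for $X\in\mathcal L$. The dual problem is

$$\min_{\Lambda\in\mathcal D}\ d(\Lambda):=\frac12\langle\Lambda,C\Lambda\rangle+\langle E,\Lambda\rangle+\frac12\langle E,A^{\mathsf T}B\rangle-\frac12\|B\|_F^2, \tag{2}$$

where $\mathcal D:=\{\Lambda\in\mathcal L\mid\Lambda^{\mathsf T}\Lambda\preceq\mu^2I\}$. When $r=n$, we have $C=M^{-1}$ and $\mathcal D$ is the whole ball, so (2) is exactly [10, (8)].

For $\Lambda\in\mathcal L$, put $W_\Lambda:=C\Lambda+E\in\mathcal L$. Then $MW_\Lambda=\Lambda+A^{\mathsf T}B$. Taking the inner product with $W_\Lambda$ gives $d(\Lambda)=\frac12\|AW_\Lambda\|_F^2-\frac12\|B\|_F^2$. Hence, for every $W\in\mathbb R^{n\times m}$,

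$$p(W)+d(\Lambda)=\frac12\|AW\|_F^2-\langle W,MW_\Lambda-\Lambda\rangle+\frac12\|AW_\Lambda\|_F^2+\mu\|W\|_*.$$

Collecting the square yields the identity

$$p(W)+d(\Lambda)=\frac12\|A(W-W_\Lambda)\|_F^2+g(W,\Lambda),\qquad g(W,\Lambda):=\mu\|W\|_*+\langle W,\Lambda\rangle. \tag{3}$$

If $W=\sum_i\sigma_iu_iv_i^{\mathsf T}$ is an SVD and $\Lambda^{\mathsf T}\Lambda\preceq\mu^2I$, then $\|\Lambda v_i\|\le\mu$, so

$$g(W,\Lambda)=\sum_i\sigma_i\big(\mu+u_i^{\mathsf T}\Lambda v_i\big)\ \ge\ \frac1{2\mu}\sum_i\sigma_i\|\Lambda v_i+\mu u_i\|^2\ \ge\ 0. \tag{4}$$

Thus both terms on the right of (3) are nonnegative for $\Lambda\in\mathcal D$. We now show that exactly one pair makes both vanish.

**Proposition 1.** *For any $A$, $B$, and $\mu>0$, problems* (1) *and* (2) *have unique solutions $W^*$ and $\Lambda^*$. They satisfy*

$$\upsilon=-d(\Lambda^*),\qquad W^*=C\Lambda^*+E\in\mathcal L,\qquad \Lambda^*=M(W^*-E).$$

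*Proof.* Let $\Lambda$ minimize $d$ over the nonempty compact convex set $\mathcal D$. Take a compact SVD $\sum_i\sigma_iu_iv_i^{\mathsf T}$ of $W:=W_\Lambda$, and set

$$\Gamma:=-\mu\sum_iu_iv_i^{\mathsf T}.$$

Then $g(W,\Gamma)=0$. Also $\Gamma\in\mathcal D$, because $\Gamma$ has the same column space as $W\in\mathcal L$. For $0\le t\le1$, identity (3) gives

$$p(W)+d\big((1-t)\Lambda+t\Gamma\big)=\frac{t^2}2\|AC(\Gamma-\Lambda)\|_F^2+(1-t)\,g(W,\Lambda).$$

The left side is smallest at $t=0$. If $g(W,\Lambda)$ were positive, the right side would be smaller at small $t>0$ than at $t=0$. Hence $g(W,\Lambda)=0$, and setting $t=0$ gives $p(W)=-d(\Lambda)$. Since $p\ge-d(\Lambda)$ everywhere by (3) and (4), $W$ solves (1) and $\upsilon=-d(\Lambda)$.

Now let $W$ and $\Lambda$ be any solutions of (1) and (2). Then $p(W)+d(\Lambda)=0$, so both terms on the right of (3) vanish. By (4), a compact SVD of $W$ has $u_i=-\Lambda v_i/\mu$ for all $i$, whence $W\in\mathcal L$. Therefore

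$$W-W_\Lambda=CA^{\mathsf T}A(W-W_\Lambda)=0,\qquad M(W-E)=MC\Lambda=\Lambda.$$

These are the stated formulas. Either solution may be held fixed while the other varies, so both are unique. □

The membership $\Gamma\in\mathcal L$ is where the structure of the trace norm matters. For the entrywise $\ell_1$ norm, $-\Gamma/\mu$ would be the matrix of signs of $W$, which need not lie in $\mathcal L$.

## 3 Reduction and projection

### 3.1 Passing to full column rank

As in [10], write $A=R\,[\widetilde A\ \ 0]\,S^{\mathsf T}$ with $R$, $S$ orthogonal and $\widetilde A\in\mathbb R^{q\times r}$. Let $S_1$ consist of the first $r$ columns of $S$. Since we already know that $W^*\in\mathcal L$, the reduction is a substitution.

**Proposition 2.** *We have*

$$\upsilon=\min_{\widetilde W\in\mathbb R^{r\times m}}\ \frac12\|\widetilde A\widetilde W-R^{\mathsf T}B\|_F^2+\mu\|\widetilde W\|_*,$$

*and $\widetilde W$ attains this minimum if and only if $S_1\widetilde W=W^*$.*

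*Proof.* Since $A=R\widetilde AS_1^{\mathsf T}$ and $S_1^{\mathsf T}S_1=I$, the displayed objective is $p(S_1\widetilde W)$. Since $\operatorname{range}(A^{\mathsf T})\subseteq\operatorname{range}(S_1)$, the unique minimizer $W^*\in\mathcal L$ of $p$ has the form $S_1\widetilde W$. □

The matrix $\widetilde A$ has rank $r$. Proposition 1 for the data $(\widetilde A,R^{\mathsf T}B)$ therefore gives the reduced dual of [10], over the whole ball in $\mathbb R^{r\times m}$, with optimal value $-\upsilon$ and both recovery formulas.

### 3.2 Optimizing over the ball

Projection onto the ball is the case $A=I$ of (2), so the same identity applies. No distinction between tall and wide matrices is needed.

**Proposition 3.** *Let $\Phi=\sum_i\sigma_iu_iv_i^{\mathsf T}$ be any SVD of a matrix $\Phi$. Over the ball $\{\Lambda\mid\Lambda^{\mathsf T}\Lambda\preceq\mu^2I\}$,*

**(a)** *$\langle\Phi,\Lambda\rangle$ is minimized by $-\mu\sum_iu_iv_i^{\mathsf T}$;*

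**(b)** *$\|\Phi-\Lambda\|_F^2$ is uniquely minimized by $\hat\Lambda:=\sum_i\min\{\sigma_i,\mu\}\,u_iv_i^{\mathsf T}$.*

*Proof.* Both matrices lie in the ball. By (4), $\langle\Phi,\Lambda\rangle\ge-\mu\|\Phi\|_*$ on the ball, and the matrix in (a) gives equality.

For (b), take $A=I$ and $B=-\Phi$, so that $W_\Lambda=\Lambda-\Phi$ and $d(\Lambda)=\frac12\|\Lambda-\Phi\|_F^2-\frac12\|\Phi\|_F^2$. Then $W_{\hat\Lambda}=-\sum_i\max\{\sigma_i-\mu,0\}\,u_iv_i^{\mathsf T}$, and (3) reads

$$p(W_{\hat\Lambda})+d(\hat\Lambda)=\sum_i\max\{\sigma_i-\mu,0\}\,\big(\mu-\min\{\sigma_i,\mu\}\big)=0.$$

Thus $d(\hat\Lambda)\le-\upsilon$, and by Proposition 1, $\hat\Lambda$ is the unique solution of (2). □

This completes the proof of the main result of [10].

## 4 Stationary points of the augmented problem

The paper [10] also studies the augmented primal function

$$f(Q,W):=\|AW-B\|_F^2+\mu\langle W,Q^{-1}W\rangle+\mu\langle I,Q\rangle,$$

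where $Q\in\mathbb R^{n\times n}$ is symmetric positive definite. Its stationary points are described in [10, Proposition 3]. That result is independent of the reduced dual, and we include it for completeness. We start from the same stationarity equations as [10]. Recognizing them as a polar decomposition of $E$ settles existence and uniqueness together.

**Proposition 4.** *The function $f$ has a stationary point if and only if $M\succ0$ and $(EE^{\mathsf T})^{1/2}\succ\mu C$. In that case its only stationary point is*

$$Q=(EE^{\mathsf T})^{1/2}-\mu C,\qquad W=(\mu Q^{-1}+M)^{-1}A^{\mathsf T}B.$$

*Proof.* With $U:=Q^{-1}W$, the equations $\nabla_Qf=0$ and $\nabla_Wf=0$ are

$$UU^{\mathsf T}=I,\qquad \mu U=A^{\mathsf T}(B-AW). \tag{5}$$

They force $n=\operatorname{rank}(U)\le r$, so we may assume $M\succ0$. Multiplying the second equation by $C=M^{-1}$ turns (5) into

$$UU^{\mathsf T}=I,\qquad E=(Q+\mu C)U.$$

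For a given $Q\succ0$, the second of these equations determines $U$. The first then holds exactly when $EE^{\mathsf T}=(Q+\mu C)^2$, that is, when $Q+\mu C=(EE^{\mathsf T})^{1/2}$. This proves the criterion and the formula for $Q$. Solving the second equation of (5) for $W$ gives the other formula. □

## 5 Comparing the proofs

What has been saved? A derivation that quotes a duality theorem is short on the page, so a fair comparison must count the quoted results as well. Table 1 lists what each assertion rests on.

| Assertion | Proof in [10] | Other proofs | Present proof |
|---|---|---|---|
| Duality | Trace/operator norm duality and a minimax theorem, for $r=n$ | Norm duality together with Lagrangian [2], Fenchel–Rockafellar [1], or Moreau [9] duality | (3) and (4) along one segment, for any $r$ |
| Reduction | Eigenvalue monotonicity and two block computations | Solution of an equality-constrained trace norm problem [8] | Substitution |
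| Projection | Two entrywise relaxations, adapted separately to wide matrices | Subdifferential of the trace norm [4] and Moreau's decomposition | (4), and (3) with $A=I$ |

Table 1: Ingredients of the proofs of the reduced dual formulation.

The general duality theorems could already be avoided when $r=n$. One can apply the one-step estimate of [3] at a dual solution, or use the classical variational inequality for a nearest point in the metric defined by $C$. The first paragraph of the proof of Proposition 1 is a form of that argument, and we claim no novelty for it as a technique. Used in that setting, however, it needs a separate rank reduction beforehand. Running it inside $\mathcal L$ costs only the remark that $\Gamma$ and $W$ have the same column space, and it removes the need to compare the singular values of a matrix with those of a submatrix.

The resulting proof uses no separation or minimax theorem, no conjugate functions or subgradients, and no eigenvalue or trace inequality beyond the one-line estimate (4). It does not even invoke the triangle inequality for $\|\cdot\|_*$ or the convexity of $p$.

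## 6 Conclusions

The reduced dual formulation of trace norm regularized least squares follows from the completed square (3) and the bound (4). Evaluating the identity along one segment gives strong duality, and its equality case gives uniqueness and the recovery formulas. Because the segment stays in the row space of the data, no rank assumption is needed, and the reduction and projection results are short corollaries.

## References

[1] P.-C. Aubin-Frankowski and Y. De Castro. Fenchel–Young duality gaps: Certified early stopping for regularized inverse problems. arXiv:2609.17629, 2026.

[2] F. Bach. Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048, 2008. arXiv:0710.2848.

[3] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1):115–129, 2015. arXiv:1211.6302.

[4] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

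[5] A. Chambolle. An algorithm for total variation minimization and applications. *Journal of Mathematical Imaging and Vision*, 20:89–97, 2004.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[7] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*, 2013. arXiv:1207.4747.

[8] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(1):171–184, 2013. arXiv:1010.2955.

[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[10] T. K. Pong, P. Tseng, S. Ji, and J. Ye. Trace norm regularization: Reformulations, algorithms, and multi-task learning. *SIAM Journal on Optimization*, 20(6):3465–3489, 2010. Numbering refers to the preprint of June 23, 2009.

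[11] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[12] R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. *Annals of Statistics*, 39(3):1335–1371, 2011.
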